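\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\Dia}{\Diamond}
\newcommand{\TPO}{\mathbf{TAB}_{\mathbf{PO}}}
\newcommand{\TLat}{\mathbf{TAB}_{\mathbf{Lat}}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}

\title{Hybrid Logic of Lattice-Ordered Models:\\ Terminating Tableaus and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid logic with nominals and satisfaction operators has terminating tableau calculi for partial orders and for total orders. We study lattices, which lie between the two. Over the class of all lattices, satisfiability is \textsc{NExpTime}-complete, and one initial step added to the calculus for partial orders gives a complete terminating calculus. In contrast, satisfiability is undecidable over every nontrivial variety of lattices that is modular, join-semidistributive, or generated by lattices of bounded breadth. It is also undecidable over every variety obtained by adjoining a finite lattice to a variety that omits it. Finally, for each finite $d\ge3$, one nominal suffices for undecidability over any product of $d$ infinite total orders, such as $(\mathbb R^3,\le)$.
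\end{abstract}

{\small
\begin{description}
\item[Keywords:] Hybrid logic, tableau calculus, bulldozing, lattice variety, product order, undecidability.
\end{description}}

\section{Introduction}

\subsection{Background and Results}

What lies between a partial order and a total order? A familiar answer is a lattice: two moments need not be comparable, but they have a first common future and a last common past. The joint readings of several independent clocks are ordered in this way.

Basic modal logic sees little of this structure. Every lattice validates $\mathbf{S4.2}$, and the logic of the distributive lattice $(\mathbb R^2,\le)$ is exactly $\mathbf{S4.2}$ \cite{goldblatt,shehtman}. Hence all nontrivial varieties of lattices have the same decidable modal logic. So do the orders $(\mathbb R^d,\le)$ with $d\ge2$, which project onto $\mathbb R^2$.

Hybrid logic can name points, and so it sees more. Nishimura \cite{nishimura} gave terminating hybrid tableau calculi for five classes of ordered models, among them partial orders and total orders. The completeness proofs build a finite model in which the named points avoid the troublesome clusters, and then bulldoze those clusters. We ask whether this works for lattices, and whether it survives when lattice laws are imposed. We keep the same language, which has no past operator and no operator for meets or joins. Our results are as follows.

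\begin{enumerate}
\item The class of all lattices has a complete terminating calculus, and its satisfiability problem is \textsc{NExpTime}-complete (Theorems \ref{thm:tab} and \ref{thm:nexp}).
\item Satisfiability over a nontrivial variety $\V$ of lattices is undecidable in each of the following cases:
\begin{itemize}
\item all members of $\V$ are join-semidistributive (Theorem \ref{thm:sd});
\item $\V$ is generated by lattices of bounded breadth, for example by one finite lattice or by planar lattices (Corollary \ref{cor:var});
\item $\V$ is generated by an arbitrary variety together with a finite lattice outside it (Corollary \ref{cor:var});
\item all members of $\V$ are modular (Theorem \ref{thm:mod}).
\end{itemize}
\item For each finite $d\ge3$, satisfiability with one nominal is undecidable over any product of $d$ infinite total orders (Theorem \ref{thm:prod}).
\end{enumerate}

Thus, along the inclusions
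\[
\text{total orders}\subset\text{distributive lattices}\subset\text{lattices}\subset\text{partial orders},
\]
decidability is lost and then regained. No class in items 2 and 3 has an effective calculus that is sound, complete, and terminating. We do not classify all varieties: whether some nontrivial proper variety is decidable remains open.

\subsection{Related Works}

Hybrid logics of partial and total orders go back to Blackburn \cite{blackburn}, and the calculi in \cite{nishimura} build on Bolander and Blackburn \cite{bolander}. Michaliszyn and Otop \cite{mo} proved that modal logic is decidable over every class of transitive frames defined by a universal sentence. Being a lattice is not a universal property of an order. Wang and Wang \cite{wang} axiomatized logics of lattices in tense languages and their extensions by binary modalities.

The closest results concern Medvedev's logic, the intermediate logic of finite Boolean lattices without their top. Almeida and Knudstorp \cite{ak} and Pawlowski \cite{pawlowski} recently proved it undecidable, and \cite{ak} also treats arbitrary powersets. Grilletti \cite{grilletti} had shown that finite distributive lattices give the same logic. Since a nominal can cut off the top, these results already give undecidability of hybrid logic over powerset lattices and over finite distributive lattices. Section \ref{sec:sd} uses a modal version of the idea of \cite{ak,pawlowski}, which is to place a tiling on small subsets of a set. What we add is a weak condition under which this coding is sound, and ways of forcing that condition by nominals in varieties far from distributivity. For modular varieties we also use theorems of Herrmann \cite{herrmann} and Hutchinson \cite{hutchinson}.

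That coding needs lattices of unbounded dimension, so three total orders require another argument. Products of linear modal logics are known to be undecidable \cite{rz}, but they have a separate modality for each coordinate. For the single product order, the tense logic of $\mathbb R^2$ is decidable \cite{hr}. Our argument matches words in both directions to exclude insertion errors; a related device for counter machines appears in \cite{hk}.

Our positive result combines bulldozing \cite{segerberg,nishimura} with closing a finite set under meets, a classical device for deciding the universal theory of lattices (see \cite{mckinsey}).

\subsection{Organization of the Paper}

Section \ref{sec:pre} fixes notation, and Section \ref{sec:lat} treats all lattices. Sections \ref{sec:sd}, \ref{sec:var}, and \ref{sec:prod} treat semidistributive lattices, other varieties, and products of total orders. Section \ref{sec:end} lists open problems.

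\section{Preliminaries}\label{sec:pre}

\subsection{Kripke Semantics and Tableaus}

Formulas are given by
\[
\varphi::=p\mid i\mid\neg\varphi\mid\varphi\land\varphi\mid\Dia\varphi\mid @_i\varphi,
\]
where $p$ is a propositional variable and $i$ is a nominal. The other connectives, including $\Box=\neg\Dia\neg$, are abbreviations. In a model $(W,R,V)$, each nominal $i$ is true at exactly one point, which we also denote by $i$. The formula $\Dia\varphi$ holds at $x$ if $\varphi$ holds at some $y$ with $xRy$, and $@_i\varphi$ holds if $\varphi$ holds at $i$. A \emph{modal} formula is one without nominals.

An ordered set is regarded as a frame with $R={\le}$. For a class $\K$ of ordered sets, $\Sat(\K)$ is the set of formulas true at some point of some model on a member of $\K$. A \emph{cluster} of a preorder is a class of mutually accessible points.

A \emph{bounded morphism} is a relation-preserving map $f$ such that every successor of $f(x)$ is the image of a successor of $x$. Pulling a valuation back along $f$ preserves the truth of $\varphi$, provided that each point named in $\varphi$ has exactly one preimage.

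\begin{theorem}[{\cite[Section 5]{nishimura}}]\label{thm:po}
The tableau calculus $\TPO$ is terminating, and it is sound and complete for partially ordered models.
\end{theorem}

We use this result only in Theorem \ref{thm:tab}.

\subsection{Lattices}

We write $\sqcap$ and $\sqcup$ for meet and join, and refer to \cite{gratzer} for standard facts. A \emph{variety} is a class of lattices defined by equations. It is \emph{nontrivial} if it contains the two-element lattice $\mathbf 2$. A lattice is
\begin{itemize}
\item \emph{modular} if $x\le z$ implies $x\sqcup(y\sqcap z)=(x\sqcup y)\sqcap z$;
\item \emph{join-semidistributive} if $x\sqcup y=x\sqcup z$ implies $x\sqcup y=x\sqcup(y\sqcap z)$;
\item of \emph{breadth at most $n$} if every join of $n+1$ elements is the join of some $n$ of them;
\item \emph{subdirectly irreducible} (SI) if it has elements $p<q$ that are identified by every congruence other than equality.
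\end{itemize}
Every lattice is a subdirect product of SI quotients. By J\'onsson's lemma \cite{jonsson}, every SI member of the variety generated by $\K$ is a homomorphic image of a sublattice of an ultraproduct of members of $\K$.

Nominals allow us to state equations between named points.

\begin{lemma}\label{lem:eq}
Let $\Gamma$ be a finite set of lattice equations whose variables are nominals. We can compute a formula $\Gamma^\flat$ such that, in any lattice, an assignment to these nominals solves $\Gamma$ if and only if it extends to a valuation making $\Gamma^\flat$ true.
\end{lemma}
\begin{proof}
Introduce a fresh nominal for each compound subterm. Express $a=b$ by $@_ab$, and $a\sqcap b=c$ by
\[
@_c\bigl(\Dia a\land\Dia b\land\Box(\Dia a\land\Dia b\to c)\bigr).
\]
Express $a\sqcup b=c$, with a fresh variable $q$, by
\[
@_a(\Dia c\land\Box q)\land @_b\bigl(\Dia c\land\Box(q\land\Dia c\to c)\bigr).
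\]
If this formula holds, then $a\sqcup b$ satisfies $q\land\Dia c$, and so it equals $c$. For the converse, make $q$ true exactly at the points $x\ge a$.
\end{proof}

They also allow us to restrict attention to an interval. For a modal formula $\theta$ and a nominal $v$, obtain $\theta^v$ by recursively replacing each $\Dia\psi$ with $\Dia(\Dia v\land\neg v\land\psi)$. At a point of $[u,v)=\{x\mid u\le x<v\}$, the formula $\theta^v$ holds if and only if $\theta$ holds there in the submodel on $[u,v)$.

\section{Tableau Calculus for Lattices}\label{sec:lat}

\subsection{Definition}

Joins impose constraints that are absent in partial orders.

\begin{example}
The formula
\[
@_i(\Dia k\land\Dia l\land\Box q)\land @_j\bigl(\Dia k\land\Dia l\land\Box\neg(q\land\Dia k\land\Dia l)\bigr)
\]
is satisfiable in the four-point order with $i,j<k,l$, even after a top is added. In a lattice, the point $i\sqcup j$ refutes it.
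\end{example}

A rule naming the meet and join of any two nominals would keep creating nominals. We will see that it suffices to name the meets of the nominals in the input, once.

Fix a formula $\varphi$ and a fresh nominal $i_0$. Let $N$ consist of $i_0$ and the nominals in $\varphi$. Let $\Sigma$ consist of the subformulas of $\varphi$ and the formulas $i$ and $\Dia i$ for $i\in N$. Take fresh nominals $t$ and $m_S$ for all nonempty $S\subseteq N$, and write $r$ for $m_N$.

\begin{definition}
The formula $\varphi^\sharp$ is the conjunction of $@_{i_0}\varphi$ and the following formulas, for all nonempty $S\subseteq N$ and all $\Dia\psi\in\Sigma$:
\begin{align*}
[\mathit{Meet}]\quad& @_{m_S}\bigwedge_{i\in S}\Dia i, && @_r\Box\Bigl(\bigwedge_{i\in S}\Dia i\to\Dia m_S\Bigr),\\
[\mathit{Dir}]\quad& @_r\Dia t, && @_t\Dia\psi\to @_r\Box\Dia\psi.
\end{align*}
A tableau of $\TLat$ for $\varphi$ is a tableau of $\TPO$ whose root is the negation normal form of $@_j\varphi^\sharp$, with $j$ fresh. A formula is \emph{provable} if its negation has a closed tableau.
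\end{definition}

\subsection{Termination and Completeness}

\begin{lemma}\label{lem:sound}
If $\varphi$ is satisfiable in a lattice, then so is $\varphi^\sharp$.
\end{lemma}
\begin{proof}
Let $i_0$ name a point satisfying $\varphi$, and let $m_S$ name the meet of $S$. Choose $t\ge r$ satisfying as few formulas $\Dia\psi\in\Sigma$ as possible. For every $x$, the point $x\sqcup t$ satisfies the same such formulas as $t$, by minimality. Hence $x$ satisfies them too.
\end{proof}

For the converse we pass through a finite model that may have proper clusters.

\begin{definition}
A \emph{base} for $\varphi$ is a finite reflexive transitive model $(W,R,V)$ in which $\varphi$ holds at $i_0$ and the following conditions hold.
\begin{enumerate}[(B1)]
\item For each nonempty $S\subseteq N$ there is a point $m_S$, alone in its cluster, such that $xRm_S$ if and only if $xRi$ for all $i\in S$.
\item There is a point $t$ such that $xRt$ for all $x$.
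\end{enumerate}
The points $m_S$ are called \emph{core points}. Note that $m_{\{i\}}=i$.
\end{definition}

In any model, we write $S(x)$ for the set of $i\in N$ such that $\Dia i$ holds at $x$.

\begin{lemma}\label{lem:base}
If $\varphi^\sharp$ is satisfiable in a partial order, then $\varphi$ has a base with at most $2^{|N|}+2^{|\Sigma|}$ points.
\end{lemma}
\begin{proof}
All points named in $\varphi^\sharp$ lie above $r$, so we may assume that $r$ is the least point. Then $m_S$ is the greatest lower bound of $S$. Call these points core points; they include the points named in $N$. Identify two non-core points when they satisfy the same formulas of $\Sigma$. Put $xRy$ if
\begin{enumerate}[(i)]
\item every $\Dia\psi\in\Sigma$ true at $y$ is true at $x$, and
\item if $x$ is a core point and $S(x)=S(y)$, then $x=y$.
\end{enumerate}
This relation is well defined on the classes and is reflexive. It is transitive because (i) implies $S(y)\subseteq S(x)$. It contains $\le$: for (ii), if $m_S\le y$ and $S(y)=S(m_S)\supseteq S$, then $y\le m_S$, so $y=m_S$.

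With the induced valuation, the formulas of $\Sigma$ keep their truth values. Indeed, in the induction step for $\Dia\psi$, one direction uses ${\le}\subseteq R$, and the other uses (i) and reflexivity of $\le$.

If $xRi$ for all $i\in S$, then $S\subseteq S(x)$, so $x\le m_S$ and $xRm_S$. The converse follows by transitivity. By (ii), core points are alone in their clusters. This proves (B1).

If the order has a greatest point, that point witnesses (B2). Otherwise $[\mathit{Dir}]$ gives $S(t)=\emptyset$. Then, for every $x$, the pair $(x,t)$ satisfies (i) by $[\mathit{Dir}]$ and satisfies (ii) vacuously.
\end{proof}

To turn a base into a lattice, we bulldoze only its last cluster. All other non-core points are inserted one at a time, in a way that requires no further meets or joins.

\begin{lemma}\label{lem:insert}
Let $a<b$ in a lattice $L$. Add a point $y$, where $x<y$ if and only if $x\le a$, and $y<x$ if and only if $b\le x$. The result is a lattice containing $L$ as a sublattice.
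\end{lemma}
\begin{proof}
It is a partial order since $a<b$. Old joins are kept, because $x,x'<y$ implies $x\sqcup x'\le a$. The join of $y$ and $x\in L$ is $y$ if $x\le a$, and is $b\sqcup x$ otherwise. Meets are dual.
\end{proof}

\begin{lemma}\label{lem:build}
If $\varphi$ has a base, then $\varphi$ is satisfiable in a lattice.
\end{lemma}
\begin{proof}
By (B1), the set $M$ of core points is a finite meet-semilattice, with $m_S\sqcap m_{S'}=m_{S\cup S'}$. If $t\in M$, put $L_0=M$. Otherwise the cluster of $t$ contains no core point, and we obtain $L_0$ by putting a chain $t_0<t_1<\cdots$ above $M$. In both cases $L_0$ is a lattice. Let $f\colon L_0\to W$ be the identity on $M$, and let it run periodically through the cluster of $t$ along the chain.

We extend the lattice and $f$ while keeping the following conditions, which hold for $L_0$.
\begin{enumerate}[(a)]
\item If $a\le b$, then $f(a)Rf(b)$.
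\item Only core points are mapped to core points.
\item If $m\in M$ and $f(a)Rm$, then $a\le m$.
\item If the chain is present, all points outside it are below $t_0$.
\end{enumerate}
A \emph{defect} is a pair $(a,x)$ such that $f(a)Rx$ but no $y\ge a$ has $f(y)=x$. In a defect, $x\notin M$ by (c). Also $a$ is not on the chain, since all successors of $t$ lie in its cluster.

Put $b=m_{S(x)}$ if $S(x)\ne\emptyset$. Then $f(a)RxRb$, so $a\le b$ by (c). Moreover $a\ne b$, since otherwise $x$ would lie in the cluster of $b$. If $S(x)=\emptyset$, then $t\notin M$. We put $b=t_0$, and $a<b$ follows from (d).

Insert $y$ between $a$ and $b$ by Lemma \ref{lem:insert}, and set $f(y)=x$. Condition (a) follows from $f(a)RxRf(b)$, and (b) and (d) are clear. For (c), if $xRm_S$, then $S\subseteq S(x)$, so $y<b=m_{S(x)}\le m_S$.

Each stage has countably many defects, so we can arrange to repair all defects in $\omega$ steps. The union is a lattice, since each stage is a sublattice of the next. On it, $f$ is a bounded morphism, and by (b) each point named in $N$ has exactly one preimage. Hence $\varphi$ holds at $i_0$ under the pulled-back valuation.
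\end{proof}

\begin{theorem}\label{thm:tab}
$\TLat$ is terminating, and it is sound and complete for the class of all lattices.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:sound}, \ref{lem:base}, and \ref{lem:build}, $\varphi$ is satisfiable in a lattice if and only if $\varphi^\sharp$ is satisfiable in a partial order. Apply Theorem \ref{thm:po}.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:nexp}
Satisfiability over the class of all lattices is \textsc{NExpTime}-complete.
\end{theorem}
\begin{proof}
By the same three lemmas, it suffices to guess and check a base of size $2^{O(|\varphi|)}$. This gives the upper bound.

For hardness we use dependency quantified Boolean formulas. An instance consists of a Boolean formula $\chi(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $D_j\subseteq[n]=\{1,\dots,n\}$ for $j\le m$. It is true if there are functions $g_j\colon\{0,1\}^{D_j}\to\{0,1\}$ such that $\chi(\beta,g_1(\beta|_{D_1}),\dots,g_m(\beta|_{D_m}))$ holds for all $\beta\in\{0,1\}^n$. This problem is \textsc{NExpTime}-complete \cite{pra}. Adding a dummy variable, we assume that every $D_j$ is nonempty.

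Take a set $J$ of $2n$ nominals $i_k^0,i_k^1$. Identify a partial assignment $\alpha$ with the set of the nominals $i_k^{\alpha(k)}$. Put
\[
\delta_D=\bigwedge_{k\in D}(\Dia i_k^0\leftrightarrow\neg\Dia i_k^1)\land\bigwedge_{k\notin D}\neg(\Dia i_k^0\lor\Dia i_k^1),\qquad Y_j=\Dia(\delta_{D_j}\land p_j).
\]
Consider the conjunction of
\begin{gather*}
\bigwedge_{i\in J}\Dia\Bigl(\neg\Dia i\land\bigwedge_{i'\in J\setminus\{i\}}\Dia i'\Bigr),\\
\Box\Bigl(\delta_{[n]}\to\chi(\Dia i_1^1,\dots,\Dia i_n^1,Y_1,\dots,Y_m)\land\bigwedge_j\bigl(Y_j\to\Box(\delta_{D_j}\to p_j)\bigr)\Bigr).
\end{gather*}
Given functions $g_j$, this formula holds at $J$ in $(\mathcal P(J),\supseteq)$. Here $i$ names $\{i\}$, and $p_j$ holds at the assignments $\alpha$ on $D_j$ with $g_j(\alpha)=1$.

Conversely, suppose that it holds at a point $w$ of a lattice. For nonempty $\alpha\subseteq J$, let $w_\alpha$ be the meet of $\alpha$. By the first conjunct, $w\le w_\alpha$, and $w_\alpha\le i$ if and only if $i\in\alpha$. Let $g_j(\alpha)$ be the truth value of $p_j$ at $w_\alpha$. For a total assignment $\beta$, the point $w_\beta$ satisfies $\delta_{[n]}$. It lies below $w_{\beta|_{D_j}}$, which satisfies $\delta_{D_j}$. By the second conjunct, $Y_j$ has the value $g_j(\beta|_{D_j})$ at $w_\beta$, and $\chi$ holds for these values.
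\end{proof}

\section{For Semidistributive Lattices}\label{sec:sd}

The insertion in Lemma \ref{lem:insert} does not respect lattice laws. We now show that a weak law already makes unnamed points interact enough to describe a tiling.

Let $T$ be a finite set of Wang tiles. We use the theorem of Gurevich and Koryakov \cite{gk}: the sets $T$ that tile some torus are recursively inseparable from those that do not tile the plane.

There are four \emph{sorts}. Sorts $1,2$ stand for even and odd columns, and sorts $3,4$ for even and odd rows. Put $1'=2$, $2'=1$, $3'=4$, and $4'=3$. Each pair of sorts has its own \emph{labels}.
\begin{itemize}
\item The pair $\{k,k'\}$ has labels $\sigma_k$, $\sigma_{k'}$, and one neutral label. The label $\sigma_k$ says that the line of sort $k'$ immediately follows the line of sort $k$.
\item A pair $\{k,l\}$ with $k\le2<l$ has the labels $(t,k,l)$ for $t\in T$.
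\end{itemize}
Distinct labels of the same pair are \emph{rivals}. For $k\le2<l$, the triple $\sigma_k,(t,k,l),(\tilde t,k',l)$ is \emph{forbidden} if $\tilde t$ does not fit to the right of $t$. The triple $\sigma_l,(t,k,l),(\tilde t,k,l')$ is forbidden if $\tilde t$ does not fit above $t$.

Take variables $s_k,b_k,p_\lambda$. For a sort $k$ and a label $\lambda$ of $\{k,l\}$, put
\begin{gather*}
A_k=\Box s_k,\qquad E_k=\Dia A_k,\qquad B_k=\Dia(A_k\land b_k),\\
H_\lambda=\Box(E_k\land E_l\to p_\lambda),\qquad D_\lambda=\Dia(E_k\land E_l\land H_\lambda).
\end{gather*}

\begin{definition}
The modal formula $\theta_T$ is the conjunction of the following.
\begin{enumerate}[(T1)]
\item $B_k$ for each $k$, and $\Box\neg(s_k\land s_l)$ for $k\ne l$.
\item $\Box\neg(p_\lambda\land p_\mu)$ for rivals $\lambda,\mu$.
\item $\Box(E_k\land E_l\to\bigvee_\lambda D_\lambda)$ for $k\ne l$, where $\lambda$ ranges over the labels of $\{k,l\}$.
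\item $\Box(E_k\land B_{k'}\to D_{\sigma_k})$ for each $k$.
\item $\Box(E_k\land E_l\land E_m\to\bigvee_\mu D_\mu)$ for each forbidden triple on sorts $k,l,m$, where $\mu$ ranges over the rivals of its three labels.
\end{enumerate}
\end{definition}

Let $I$ be a bounded lattice with $0<1$. We divide the coordinates of $I^{4n}$ into four groups of size $n$. Let $\mathbf u_k$ be the element that is $0$ on the $k$th group and $1$ elsewhere. In any product, the \emph{support} of an element is the set of coordinates where it is not the top.

\begin{lemma}\label{lem:torus}
If $T$ tiles a torus, then there is $n$ such that, for every such $I$, some model on $I^{4n}\setminus\{1\}$ satisfies $\theta_T$ at $0$ and $A_k$ at $\mathbf u_k$ for each $k$.
\end{lemma}
\begin{proof}
We may take a torus of side $2n$ with $n\ge2$. Identify its columns and rows with the $4n$ coordinates, grouped by sort. Every pair of coordinates of different sorts then has exactly one correct label.

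Taking supports is a bounded morphism onto the nonempty sets $X$ of coordinates, ordered by $\supseteq$. So we define the valuation on these sets. Make $s_k$ true if $X$ is included in the $k$th group, and $b_k$ true if $X$ equals that group. For a label $\lambda$ of $\{k,l\}$, make $p_\lambda$ true if $X$ meets both groups and all its pairs of these sorts have label $\lambda$.

Then $E_k$ says that $X$ meets the $k$th group, and $B_k$ says that $X$ includes it. The formula $D_\lambda$ says that $X$ contains a pair with label $\lambda$. This gives (T1)--(T4). For (T5), choose one coordinate of each of the three sorts in $X$; their labels do not form a forbidden triple.
\end{proof}

For the converse, consider a model on an interval $[u,v)$ of a lattice, with (T1) true at $u$. A \emph{region of sort $k$} is a point satisfying $A_k$. A point of $[u,v)$ above a region is a region of the same sort, which we call a \emph{refinement} of it. Regions of different sorts have join $v$. We need only the following property.
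\begin{itemize}
\item[$(*)$] Let $z$ be a meet of regions of pairwise different sorts, and let $x$ be one of them. If $y\ge z$ is a region of the same sort as $x$, then $x\sqcup y<v$.
\end{itemize}

\begin{lemma}\label{lem:plane}
If $\theta_T$ holds at $u$ in a model on $[u,v)$ satisfying $(*)$, then $T$ tiles the plane.
\end{lemma}
\begin{proof}
Say that regions $x,y$ of sorts $k,l$ \emph{carry} a label $\lambda$ of $\{k,l\}$ if $H_\lambda$ holds at $x\sqcap y$. Refinements of $x,y$ then carry $\lambda$ too. Since $x\sqcap y$ satisfies $E_k\land E_l$, no pair carries two rivals, by (T2).

We first observe the following. Let $z$ be a meet of regions of different sorts, including $x$ and $y$, and suppose that $D_\lambda$ holds at $z$. Then some refinements of $x,y$ carry $\lambda$. Indeed, there are $w\ge z$ satisfying $H_\lambda$ and regions $\tilde x,\tilde y\ge w$ of sorts $k,l$. By $(*)$, the points $x\sqcup\tilde x$ and $y\sqcup\tilde y$ are regions, and their meet is above $w$.

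Given a region $x$ of sort $k$, take a region $y$ of sort $k'$ satisfying $b_{k'}$, by (T1). By (T4) at $x\sqcap y$ and the observation, refinements of $x,y$ carry $\sigma_k$. Repeating this, for any $n$ we obtain column regions $c_0,\dots,c_n$ of alternating sorts, in which consecutive regions carry the successor label. We obtain row regions $r_0,\dots,r_n$ in the same way. By (T3) and finitely many further refinements, each pair $c_a,r_b$ carries a tile.

Suppose that two adjacent tiles do not fit. Then three of our regions carry a forbidden triple. By (T5) at their meet and the observation, refinements of two of them carry two rivals, a contradiction. Hence $T$ tiles every finite square, and so it tiles the plane.
\end{proof}

\begin{theorem}\label{thm:sd}
Let $\K$ be a class of join-semidistributive lattices containing all finite powers of some lattice with at least two elements. Then $\Sat(\K)$ is undecidable, even for formulas with one nominal and without $@$.
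\end{theorem}
\begin{proof}
Consider $\Dia v\land\neg v\land\theta_T^v$. If $T$ tiles a torus, this formula belongs to $\Sat(\K)$ by Lemma \ref{lem:torus}, applied to a nontrivial interval $I$ of the given lattice.

Conversely, suppose that it holds at a point $u$ of a member of $\K$. If $(*)$ failed, then $y$ would have join $v$ with each of the regions whose meet is $z$. Semidistributivity would give $y=y\sqcup z=v$, which is impossible. So $T$ tiles the plane by Lemma \ref{lem:plane}. Recursive inseparability finishes the proof.
\end{proof}

\section{For Varieties of Lattices}\label{sec:var}

A variety need not be semidistributive for this argument to work. It suffices that we can name finitely many points whose presence forces $(*)$.

\subsection{A Criterion}

\begin{definition}
Let $u_1,\dots,u_4\le v$ and $u=u_1\sqcap\dots\sqcap u_4$. These points are \emph{separated} if the following holds for all $x_1,\dots,x_4,y\in[u,v]$: if $x_k\sqcup u_l=v$ for all $k\ne l$, and $y\sqcup x_k=v$ for all $k$, then $y\sqcup(x_1\sqcap\dots\sqcap x_4)=v$.
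\end{definition}

\begin{lemma}\label{lem:crit}
Let $\Gamma$ be a finite set of lattice equations implying $u_k\le v$ for each $k$ and $u=u_1\sqcap\dots\sqcap u_4$. It may contain further variables. Suppose that
\begin{enumerate}[(a)]
\item in every solution in a member of $\K$, the points $u_1,\dots,u_4,v$ are separated;
\item for every $n\ge1$, some member of $\K$ has a solution with $[u,v]\cong I^{4n}$, where $I$ is nontrivial and $u_k$ corresponds to $\mathbf u_k$.
\end{enumerate}
Then $\Sat(\K)$ is undecidable.
\end{lemma}
\begin{proof}
Consider $\Gamma^\flat\land @_u\theta_T^v\land\bigwedge_k @_{u_k}(\neg v\land A_k^v)$. If $T$ tiles a torus, it is satisfiable by (b) and Lemmas \ref{lem:eq} and \ref{lem:torus}.

In any model of it on a member of $\K$, each $u_l$ is a region of sort $l$. To check $(*)$, let $x_k$ be the given region of sort $k$, or $v$ if that sort is absent. Then $x_k\sqcup u_l=v$ for $k\ne l$. A failure of $(*)$ would give $y\sqcup x_k=v$ for all $k$, and hence $y=v$ by (a). So $(*)$ holds, and we conclude as in Theorem \ref{thm:sd}.
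\end{proof}

\subsection{Restrictions on Subdirectly Irreducible Members}

The \emph{table} of a subset $P$ of a lattice is the set of true equations $a\sqcap b=c$ and $a\sqcup b=c$ with $a,b,c\in P$. We say that $P$ \emph{embeds} in a lattice if its table has an injective solution there.

\begin{theorem}\label{thm:si}
Suppose that a variety $\V$ has an SI member $S$ such that some finite subset of a finite power of $S$ embeds in no SI member of $\V$. Then $\Sat(\V)$ is undecidable.
\end{theorem}
\begin{proof}
First, after changing $S$ if necessary, there is a finite $P\subseteq S$ such that $P^2$ embeds in no SI member of $\V$. Suppose otherwise. If $P^m$ embeds in an SI member with image $P'$, then $P^{2m}$ maps into $P'\times P'$, and so it embeds in an SI member too. By induction, all finite powers of all such $P$ would embed in SI members, contrary to the hypothesis.

Let $p<q$ witness that $S$ is SI. A homomorphism on $S$ that distinguishes $p$ and $q$ is injective. By first-order compactness, there is a finite $Q\subseteq S$ including $P\cup\{p,q\}$ such that every solution of the table of $Q$ that distinguishes $p$ and $q$ is injective on $P$. Enlarging $Q$, we assume that it has a least element $0$ and a greatest element $1$.

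Let $\Gamma$ be the table of $Q^4$. Put $v=(q,q,q,q)$ and $u=(p,p,p,p)$, and obtain $u_k$ from $v$ by changing the $k$th coordinate to $p$. Repeating each coordinate $n$ times gives a solution in $S^{4n}$. This proves Lemma \ref{lem:crit}(b), with $I=[p,q]$.

Now let $h$ be a solution in an SI member of $\V$. We claim that $h(u_k)\ne h(v)$ for at most one $k$. Suppose, by symmetry, that this holds for $k=1$ and $k=2$. Then $a\mapsto h(a,q,q,q)$ and $b\mapsto h(q,b,q,q)$ are injective on $P$. The computation
\[
(a,q,q,q)=\bigl((a,b,q,q)\sqcup(0,1,q,q)\bigr)\sqcap(1,q,q,q)
\]
takes place inside $Q^4$. Hence, for $a,b\in P$, the value $h(a,b,q,q)$ determines $a$. Similarly it determines $b$. Thus $P^2$ embeds in an SI member, a contradiction.

By the claim, there is $k$ with $h(u)=h(u_k)$. In the definition of separated points, the premises then force $x_l=h(v)$ for all $l\ne k$, so the conclusion holds. Finally, being separated is an implication between equations. It therefore passes from the SI quotients of any member of $\V$ to that member. This proves Lemma \ref{lem:crit}(a).
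\end{proof}

\begin{corollary}\label{cor:var}
$\Sat(\V)$ is undecidable in the following cases.
\begin{enumerate}[(a)]
\item $\V$ is a nontrivial variety generated by lattices of breadth at most $n$, for some fixed $n$.
\item $\V$ is generated by a variety $\mathcal W$ and a finite lattice $F\notin\mathcal W$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Breadth at most $n$ is expressed by a positive universal sentence. By J\'onsson's lemma it holds in all SI members of $\V$. So $\mathbf 2^{n+1}$ embeds in none of them.

(b) Some SI quotient $S$ of $F$ is outside $\mathcal W$. By J\'onsson's lemma, each SI member of $\V$ belongs to $\mathcal W$ or has at most $|F|$ elements. For large $k$, the lattice $S^k$ embeds in neither kind.
\end{proof}

\subsection{Modular Varieties}

A \emph{von Neumann $n$-frame} in a modular lattice consists of an element $o$ and elements $a_1,\dots,a_n,c_2,\dots,c_n\ge o$ such that
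\[
a_j\sqcap\bigsqcup_{l\ne j}a_l=o,\qquad a_1\sqcap c_j=a_j\sqcap c_j=o,\qquad a_1\sqcup c_j=a_j\sqcup c_j=a_1\sqcup a_j.
\]
An empty join is read as $o$. The $n$-frame is \emph{nontrivial} if $o<a_1$. The first condition, called independence, implies that taking joins embeds $\prod_j[o,a_j]$ into the lattice \cite{gratzer}.

We use two published results.
\begin{enumerate}[(M1)]
\item If a modular lattice contains a nontrivial $n$-frame with $n\ge4$, then the variety it generates contains the subspace lattice of $F^n$ for some prime field $F$. This follows from Herrmann's list of the SI modular lattices generated by such frames \cite{herrmann}.
\item Let $F$ be a field. There is a finite lattice presentation whose word problem is undecidable in every variety of modular lattices containing the subspace lattice of an $F$-vector space of countably infinite dimension \cite{hutchinson}.
\end{enumerate}

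The next lemma is an instance of the standard technique of reducing frames.

\begin{lemma}\label{lem:frame}
If a modular lattice has an $n$-frame in which $[o,a_1]$ is not distributive, then it has a nontrivial $(n+1)$-frame.
\end{lemma}
\begin{proof}
The interval contains a five-element diamond, with bottom $e$ and atoms $x,y,z$. For $w\in[o,a_1]$, put $w_1=w$ and $w_j=(w\sqcup c_j)\sqcap a_j$ for $2\le j\le n$. Modularity gives $w_j\sqcup c_j=w_1\sqcup c_j$. Define
\begin{gather*}
o'=e_1\sqcup\dots\sqcup e_n,\qquad a'_j=x_j\sqcup o',\qquad c'_j=\bigl(c_j\sqcap(x_1\sqcup x_j)\bigr)\sqcup o',\\
a'_{n+1}=y\sqcup o',\qquad c'_{n+1}=z\sqcup o'.
\end{gather*}
Independence, nontriviality, and the equations for $c'_{n+1}$ follow by computing coordinatewise in $\prod_j[o,a_j]$.

Fix $2\le j\le n$ and $k\in\{1,j\}$. We have
\[
x_k\sqcup\bigl(c_j\sqcap(x_1\sqcup x_j)\bigr)=(x_k\sqcup c_j)\sqcap(x_1\sqcup x_j)=x_1\sqcup x_j,
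\]
so $a'_k\sqcup c'_j=a'_1\sqcup a'_j$. Let $g$ be the join of the $e_l$ with $l\ne1,j$. Independence and modularity give $(c_j\sqcup g)\sqcap(a_1\sqcup a_j)=c_j$, and hence $(c_j\sqcup g)\sqcap a_k=o$. Since $c'_j\le e_k\sqcup c_j\sqcup g$, we obtain
\[
c'_j\sqcap x_k\le(e_k\sqcup c_j\sqcup g)\sqcap a_k=e_k.
\]
Therefore $c'_j\sqcap a'_k=o'\sqcup(c'_j\sqcap x_k)=o'$.
\end{proof}

\begin{theorem}\label{thm:mod}
$\Sat(\V)$ is undecidable for every nontrivial variety $\V$ of modular lattices.
\end{theorem}
\begin{proof}
Any pair $o<a_1$ is a nontrivial $1$-frame. Suppose first that there is a largest $m$ such that some $L\in\V$ has a nontrivial $m$-frame. Let $\Gamma$ consist of the conditions for an $m$-frame, together with $o\le u_k\le v\le a_1$ and $u=u_1\sqcap\dots\sqcap u_4$. By Lemma \ref{lem:frame}, $[u,v]$ is distributive in every solution in $\V$. This gives Lemma \ref{lem:crit}(a). The diagonal copy of the frame in $L^{4n}$ gives (b), with $I=[o,a_1]$.

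Otherwise, by (M1), for each $n\ge4$ the variety contains the subspace lattice of $F_n^n$ for some field $F_n$. Let $F$ be a nonprincipal ultraproduct of these fields. For each $m$, the subspace lattice of $F^m$ is the ultraproduct of those of the spaces $F_n^m$, so it lies in $\V$. Lattice varieties are closed under directed unions and under taking ideal lattices \cite{gratzer}. Hence $\V$ contains the lattice of finite-dimensional subspaces of $F^{(\omega)}$, and then the lattice of all its subspaces. By (M2), some finite presentation $\Gamma$ has an undecidable word problem in $\V$. An equation $s=t$ fails to follow from $\Gamma$ in $\V$ exactly when
\[
(\Gamma\cup\{i=s,\ j=t\})^\flat\land @_i\neg j\in\Sat(\V),
\]
where $i,j$ are fresh.
\end{proof}

\section{For Products of Total Orders}\label{sec:prod}

We now fix $d\ge3$ and consider products of $d$ total orders, ordered coordinatewise. They contain no large Boolean lattices. Instead of tiling, we write words along antichains in two coordinates and compare them through a third.

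\subsection{Words and Queue Machines}

A \emph{word} is a total order, possibly infinite, whose positions are colored by letters. A \emph{block} is a maximal interval of one color. We write $w\approx w'$ if the colored orders of blocks of $w$ and $w'$ are isomorphic. For a partial map $f$ on letters, $f(w)$ is obtained by deleting the positions where $f$ is undefined and recoloring the others.

\begin{lemma}\label{lem:match}
Let $Z$ be a color-preserving relation between the positions of $w$ and $w'$. Suppose that every block of either word contains a position related by $Z$. Suppose also that, for pairs $(x,x'),(y,y')\in Z$ of different colors, $x<y$ if and only if $x'<y'$. Then $w\approx w'$.
\end{lemma}
\begin{proof}
Let $(x,x'),(y,y')\in Z$, with the block of $x$ before that of $y$. We show that the block of $x'$ is before that of $y'$. If the colors differ, this follows from the assumption. Otherwise a block of another color lies between $x$ and $y$, and we compare both pairs with a pair from that block. The converse is symmetric, so $Z$ induces an isomorphism between the orders of blocks.
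\end{proof}

A \emph{queue machine} has a finite set $\Delta$ of transitions $(q,a,b,q')$. Such a transition moves from state $q$ to $q'$, removes $a$ from the front of the queue, and appends $b$. Each of $a,b$ is a letter or is empty. The machine starts in $q_0$ with an empty queue. We require the following.
\begin{enumerate}[(Q1)]
\item Exactly one transition $\tau_0$ leaves $q_0$, and none enters it. No transition leaves the accepting or the rejecting state. Always $q\ne q'$.
\item Each letter has a parity, and the letters appended during the run alternate in parity. Distinct transitions from one state read distinct nonempty letters of the same parity.
\item An accepting run ends with an empty queue. A rejecting run reads only when the queue has at least two letters.
\end{enumerate}

The usual simulation of a Turing machine by rotating its configuration through a queue gives such a machine. For (Q3), pad the configuration with blanks and empty the queue before accepting. For (Q1) and (Q2), store in the nonfinal states the numbers of steps, reads, and writes modulo $2$, and tag the letters accordingly. Consequently, the accepting and the rejecting queue machines are recursively inseparable.

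Define partial maps $\mathrm{src},\mathrm{rd},\mathrm{wr},\mathrm{tgt}$ sending $(q,a,b,q')$ to $q,a,b,q'$, respectively. They are undefined, respectively, when $q=q_0$, when $a$ is empty, when $b$ is empty, and when $q'$ is accepting.

\begin{lemma}\label{lem:queue}
Let $w$ be a word over $\Delta$ in which the positions colored $\tau_0$ form a nonempty initial segment. If $\mathrm{src}(w)\approx\mathrm{tgt}(w)$ and $\mathrm{rd}(w)\approx\mathrm{wr}(w)$, then the machine does not reject.
\end{lemma}
\begin{proof}
Suppose that $\tau_0,\dots,\tau_{n-1}$ is a rejecting run, with states $q_0,\dots,q_n$. We show by induction that $w$ begins with nonempty intervals $I_0,I_1,\dots$, where $I_j$ is a maximal interval of transitions leaving $q_j$ and is colored only by $\tau_j$. The hypothesis provides $I_0$.

Assume that $I_0,\dots,I_{j-1}$ are given, where $1\le j\le n$. The first blocks of $\mathrm{tgt}(w)$ have colors $q_1,\dots,q_j$, so the same holds for $\mathrm{src}(w)$. The first $j-1$ blocks of the latter are $I_1,\dots,I_{j-1}$. Let $I_j$ be the next one. For $j=n$ this is a contradiction, since no transition leaves $q_n$.

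Let $j<n$. If $\tau_j$ reads nothing, it is the only transition leaving $q_j$, and we are done. Otherwise, let $a_1,\dots,a_s$ be the letters read before $\tau_j$, which reads $a_{s+1}$. By (Q3), the next letter $a_{s+2}$ has already been written. Thus the first blocks of $\mathrm{wr}(w)$, and hence of $\mathrm{rd}(w)$, have colors $a_1,\dots,a_{s+2}$.

The word $\mathrm{rd}(w)$ begins with the $s$ reading intervals among $I_0,\dots,I_{j-1}$, followed by all of $I_j$. Every letter read in $I_j$ has the parity of $a_{s+1}$. So $I_j$ meets neither the $s$th block (if $s>0$) nor the $(s+2)$th block. It therefore lies in the $(s+1)$th block, and all its transitions equal $\tau_j$.
\end{proof}

\subsection{Undecidability}

Use the formulas $A_k,E_k,B_k$ of Section \ref{sec:sd} with $d$ sorts. Suppose that (T1) holds at $u$ in a model on an interval $[u,v)$ of a product of $d$ total orders. Supports are taken relative to $v$.

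Regions of different sorts have disjoint nonempty supports. As there are $d$ sorts, we can renumber the coordinates so that all regions of sort $k$ have support $\{k\}$. Then $E_k$ holds at $x$ exactly when $x_k<v_k$; for the direction from right to left, join $x$ with a region of sort $k$. The truth of $B_k$ depends only on $x_k$, and it defines an initial segment containing $u_k$.

The formula $F_{kl}=E_k\land E_l\land\bigwedge_{m\ne k,l}\neg E_m$ defines the points with support $\{k,l\}$. Hence the truth of
\begin{equation}\label{eq:cell}
\Dia(F_{kl}\land p)\land\neg\Dia(F_{kl}\land p')
\end{equation}
at $x$ depends only on $(x_k,x_l)$. We identify such a formula with a set of pairs.

\begin{definition}
A \emph{track} on $\{k,l\}$ is a family $C=(C_a)$ of formulas of the form \eqref{eq:cell}, with fresh variables for each letter $a$, subject to the axioms $\Box(C_a\to\neg\Dia C_b)$ for $a\ne b$. For a partial map $f$ on letters, we also call $f(C)=(\bigvee_{f(a)=b}C_a)_b$ a track.

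Let $k,l,m$ be distinct. Tracks $C$ on $\{k,l\}$ and $C'$ on $\{k,m\}$, over the same letters, are \emph{linked} by the axioms
\[
\Box\bigl(C_a\land B_m\to\Dia(C_a\land C'_a)\bigr),\qquad\Box\bigl(C'_a\land B_l\to\Dia(C_a\land C'_a)\bigr).
\]
\end{definition}

All axioms are imposed at $u$. In a track, pairs of different colors are incomparable. So its projection to coordinate $k$ is a word, which we denote by $\pi_kC$. Clearly $\pi_kf(C)=f(\pi_kC)$.

\begin{lemma}\label{lem:track}
Let $C$ be a track on $\{k,l\}$.
\begin{enumerate}[(a)]
\item $\pi_kC\approx(\pi_lC)^{\mathrm{rev}}$, where $\mathrm{rev}$ reverses the order.
\item If $C$ is linked with a track $C'$ on $\{k,m\}$, then $\pi_kC\approx\pi_kC'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{lem:match} to $Z=\bigcup_aC_a$.

For (b), let $Z$ be the identity on the positions that occur in both words with the same color. We check that every block contains such a position. Let $(x,y)\in C_a$, and apply the link axiom at the point whose other coordinates are those of $u$. We obtain $(x',y')\ge(x,y)$ in $C_a$ such that $x'$ has color $a$ in $\pi_kC'$. A pair $(x'',y'')$ of another color with $x<x''<x'$ would satisfy $y'<y''<y$, by incomparability. This contradicts $y\le y'$. So $x$ and $x'$ lie in the same block. The argument for $C'$ is symmetric, and Lemma \ref{lem:match} applies.
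\end{proof}

\begin{theorem}\label{thm:prod}
Let $d\ge3$, and let $\K$ be a class of products of $d$ total orders. Suppose that, for every $n$, some member of $\K$ has all its factors of size greater than $n$. Then $\Sat(\K)$ is undecidable, even for formulas with one nominal and without $@$.
\end{theorem}
\begin{proof}
Given a queue machine, let $\eta$ be the conjunction of (T1) and the axioms for the following:
\begin{itemize}
\item a track $C$ on $\{1,2\}$ over $\Delta$, with $\Dia C_{\tau_0}$, $\Box(C_{\tau_0}\to B_1)$, and $\Box(C_\tau\to\neg B_1)$ for $\tau\ne\tau_0$;
\item for each $f\in\{\mathrm{src},\mathrm{tgt},\mathrm{rd},\mathrm{wr}\}$, a track $G^f$ on $\{1,3\}$ linked with $f(C)$;
\item a track $K$ on $\{2,3\}$ linked with both $G^{\mathrm{src}}$ and $G^{\mathrm{tgt}}$;
\item a track $K'$ on $\{2,3\}$ linked with both $G^{\mathrm{rd}}$ and $G^{\mathrm{wr}}$.
\end{itemize}

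Suppose that $\Dia v\land\neg v\land\eta^v\in\Sat(\K)$, and put $w=\pi_1C$ in a model of it. The positions colored $\tau_0$ form a nonempty initial segment of $w$. For $f\in\{\mathrm{src},\mathrm{tgt}\}$, Lemma \ref{lem:track} gives
\[
f(w)\approx\pi_1G^f\approx(\pi_3G^f)^{\mathrm{rev}}\approx(\pi_3K)^{\mathrm{rev}}.
\]
So $\mathrm{src}(w)\approx\mathrm{tgt}(w)$, and likewise $\mathrm{rd}(w)\approx\mathrm{wr}(w)$. By Lemma \ref{lem:queue}, the machine does not reject.

Now suppose that $w=\tau_0\cdots\tau_{n-1}$ is an accepting run. Then $\mathrm{src}(w)=\mathrm{tgt}(w)$ and $\mathrm{rd}(w)=\mathrm{wr}(w)$ as finite words. We define a model on $\{0,\dots,n\}^d$ without its top. Make $s_k$ true at the points with support $\{k\}$, and $b_k$ true where $x_k=0$. Thus $B_k$ says that $x_k=0$. Lay out the tracks as follows.
\begin{itemize}
\item $C$ has the pairs $(x_1,x_2)=(j,n-1-j)$, colored $\tau_j$.
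\item If $j_0<j_1<\cdots$ are the positions of $w$ where $f$ is defined, then $G^f$ has the pairs $(x_1,x_3)=(j_s,n-1-s)$, colored $f(\tau_{j_s})$.
\item $K$ has the pairs $(x_2,x_3)=(s,n-1-s)$, colored by letter $s$ of $\mathrm{src}(w)$, counting from $0$. The track $K'$ is defined in the same way from $\mathrm{rd}(w)$.
\end{itemize}
Each track is an antichain. So each color class is defined by \eqref{eq:cell}, with $p$ true on that class and $p'$ true on the pairs strictly below one of its members. Each link axiom is satisfied by raising the relevant coordinate from $0$ to that of the matching pair. Thus $\eta$ holds at the least point.

Finally, take a member of $\K$ with elements $a_0<\dots<a_n$ in each factor. Map $x\in[a_0,a_n]$ to the largest $j$ with $a_j\le x$. The product of these maps is a bounded morphism, and it sends only the top to the top. Pulling back the valuation shows that $\Dia v\land\neg v\land\eta^v\in\Sat(\K)$. Recursive inseparability finishes the proof.
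\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

The terminating calculus for partial orders extends to lattices, because the witnesses a formula needs can be inserted without requiring further meets or joins. Many lattice laws, as well as products of three total orders, remove this freedom and make satisfiability undecidable.

Two questions remain. The first is whether the variety of all lattices is the only nontrivial variety with a decidable hybrid logic. By our results, any other example must contain a nonmodular lattice and a lattice that is not join-semidistributive. Moreover, every finite subset of a finite power of one of its SI members must embed in an SI member. Proper varieties closed under the insertion of Lemma \ref{lem:insert} are natural test cases.

The second concerns products of two total orders, and in particular $(\mathbb R^2,\le)$. Our links use a third coordinate essentially. The decidability of the tense logic of $\mathbb R^2$ \cite{hr} suggests that a terminating hybrid calculus may exist there.

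\end{document}
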